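# Goal reaching with infinitely many learned actions: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforcement learning agent can inherit a goal reaching guarantee from a baseline policy. Osinenko et al. (2024) obtain such a guarantee, with probability $1-\eta$, by ensuring that the learner acts only finitely often. We show that, under the same hypothesis, it is enough for the squared Hellinger distances to the baseline to be summable. The goal is then reached with probability one, and the learner may act infinitely often. We also prove a converse for arbitrary policies. For policies with countable memory, the two results characterize inheritance of the guarantee exactly. Finally, we determine the admissible relaxation probabilities $\rho_t$ in three settings. The condition is $\sum\rho_t<\infty$ in general, $\sum\rho_t^2<\infty$ under Gaussian noise, and, for nonincreasing schedules, $\sum\rho_t^k<\infty$ in a stable system where $k$ deviations are needed to leave the goal.

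## 1 Background and problem statement

We work with a Markov decision process (MDP)
$$(\mathbb S,\mathbb A,p,r),\tag{1}$$
in which:

1. $\mathbb S=\mathbb R^d$ is the *state space*;
2. $\mathbb A$ is a compact metric *action space*;
3. $p(\cdot\mid s,a)$ is a Borel *transition kernel*, and the MDP is said to *have a density* if all these measures are absolutely continuous;
4. $r:\mathbb S\times\mathbb A\to\mathbb R$ is the *reward*, which the agent seeks to accumulate and which is fixed throughout.

The goal $\mathbb G$ is a compact neighborhood of the origin, and $d_{\mathbb G}$ is the distance to it. A trajectory *reaches the goal* in the weak sense if $\liminf_t d_{\mathbb G}(S_t)=0$, and in the strong sense if $\lim_t d_{\mathbb G}(S_t)=0$. Osinenko et al. (2024) use the weak sense, and later papers use the strong one. Unless stated otherwise, our results hold for either sense, used in both hypothesis and conclusion.

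Let $\pi_0(\cdot\mid s)$ be a stationary *baseline policy*. Write
$$p_0(\cdot\mid s):=\int p(\cdot\mid s,a)\,\pi_0(\mathrm da\mid s),$$
and let $\mathbb P^0_s$ be the law of the Markov chain with kernel $p_0$ started at $s$. The baseline has the *$\eta$-improbable goal reaching property*, where $\eta\in[0,1)$, if
$$\forall s\in\mathbb S\qquad \mathbb P^0_s[\text{the goal is reached}]\ge1-\eta.\tag{2}$$

We call Algorithm 1 of Osinenko et al. (2024) the *original algorithm*. It keeps a nonpositive record of critic values. The learner acts at time $t$ if the critic improves this record by a margin $\bar\nu>0$ while respecting given bounds. Failing that, the learner acts with the *relaxation probability* $\rho_t=\lambda^t$, where $0\le\lambda<1$. At all other times $\pi_0$ acts.

Their main theorem says that the original algorithm retains property (2). The reason is that the learner eventually stops acting. We ask how much an agent can deviate from $\pi_0$ and still retain this property.

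### 1.1 Contribution

Theorem 1 replaces finiteness of the number of learned actions by summability of squared Hellinger distances, and replaces $1-\eta$ by $1$. It assumes only (2). In particular, it needs no continuity, uniform convergence rate or region reserved for the baseline.

Theorem 2 is a converse that covers arbitrary history-dependent policies, whether or not they use a critic or a schedule. Corollary 1 then identifies all policies with countable memory for which the conclusion of the original theorem holds.

Theorems 3 and 4 give exact conditions on the relaxation probabilities. In the omnibot environment of the original paper, for example, the learner may take $T^{5/6-\varepsilon}$ of the first $T$ actions while the state still converges to the goal almost surely.

## 2 Related work

The closest results are the theorem of Osinenko et al. (2024), its revision by Malaniya et al. (2026a), and the wrapper theorem of Bolychev et al. (2025). The last of these allows any relaxation probabilities with a summable majorant. All three proofs rest on the learner acting finitely often. Related switching schemes appear in Yaremenko et al. (2024) and Malaniya et al. (2025). Malaniya et al. (2026a,b) bound hitting and settling times under uniform assumptions on the baseline. Bolychev et al. (2026) remove the baseline over successive episodes and bound the resulting loss under further assumptions. In other settings, Anand et al. (2025) enforce liveness through strategy templates, and Craiu et al. (2015) study Markov chains modified by an adversary on a bounded set.

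Several of our tools are classical. Hellinger sums decide absolute continuity for product measures (Kakutani, 1948) and for dependent sequences (Kabanov et al., 1977). The proof of Theorem 1 adapts that argument and combines it with Lévy's zero–one law. The likelihood test in Theorem 2 is of the kind studied by Vovk (2009). The additional difficulty here is to run such a test inside a stationary MDP whose entire state the agent can see. We resolve it with a random key, an idea taken from the one-time pad and from steganography (Hopper et al., 2002).

The exponent 2 in Theorem 3 parallels the square-root law of covert communication (Bash et al., 2013). Theorem 4 is modeled on cooling conditions for simulated annealing (Hajek, 1988), on vanishing mutation rates (Robles, 1998), and on the radius of a basin of attraction (Ellison, 2000).

## 3 Suggested approach

For probability measures $\alpha,\alpha'$, put
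$$H^2(\alpha,\alpha'):=1-\int\sqrt{\mathrm d\alpha\,\mathrm d\alpha'},\qquad \chi^2(\alpha'\|\alpha):=\int\Big(\frac{\mathrm d\alpha'}{\mathrm d\alpha}-1\Big)^2\mathrm d\alpha,$$
where $\chi^2=\infty$ unless $\alpha'\ll\alpha$. For $P\in[0,1]$ we have
$$H^2\big((1-P)\alpha+P\alpha',\,\alpha\big)\le\min\{P,\;P^2\chi^2(\alpha'\|\alpha)\}.\tag{3}$$

In effect, the original algorithm pays $P$ from a finite budget whenever it lets the learner act with probability $P$. We show that it suffices to pay the left side of (3), which can be of order $P^2$.

> **Algorithm 1** (goal reaching agent with a Hellinger budget)
>
> **Setup:** a nominal agent, the baseline $\pi_0$, a number $\bar\nu>0$, a summable sequence $b_t\ge0$, and an initial record $V^\dagger=V^\dagger_0\le0$.
>
> For $t=0,1,\dots$:
> 1. Observe $S_t$. The nominal agent updates itself in any way and offers an action distribution $\mu_t$ and a critic value $\hat V_t$.
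> 2. If $V^\dagger<\hat V_t\le0$ and any further tests chosen by the user are passed, set $\Delta_t\gets\hat V_t-V^\dagger$ and $V^\dagger\gets\hat V_t$. Otherwise set $\Delta_t\gets0$.
> 3. Set $\beta_t\gets b_t+\Delta_t/\bar\nu$.
> 4. Take any upper bound $\chi_t\in(0,\infty]$ on $\chi^2\big(\int p(\cdot\mid S_t,a)\mu_t(\mathrm da)\,\big\|\,p_0(\cdot\mid S_t)\big)$.
> 5. Set $P_t\gets\min\{1,\max\{\beta_t,\sqrt{\beta_t/\chi_t}\}\}$, or any smaller probability.
> 6. Draw a fresh uniform $U_t\in[0,1]$. Sample $A_t$ from $\mu_t$ if $U_t<P_t$, and from $\pi_0(\cdot\mid S_t)$ otherwise.

All choices are measurable and use only past information and private randomness. Our main result follows.

**Theorem 1.** *Let $\pi_0$ satisfy (2) for some $\eta<1$. Let $(S_t)$ be any process in $\mathbb S$ adapted to a filtration $(\mathcal F_t)$, and let $Q_t$ be the conditional law of $S_{t+1}$ given $\mathcal F_t$. Then*
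$$\mathbb P\Big[\sum_{t}H^2\big(Q_t,p_0(\cdot\mid S_t)\big)<\infty\ \text{ and the goal is not reached}\Big]=0.\tag{4}$$
*In particular, Algorithm 1 reaches the goal with probability one, for every nominal agent and every initial state.*

**Remark 1.** The original algorithm is the case $\chi_t=\infty$ and $b_t=\lambda^t$, with the margin and the critic bounds as the further tests in step 2. Algorithm 1 may also omit these tests and accept arbitrarily small improvements of the critic.

**Remark 2.** Step 4 needs no model. By data processing, any upper bound on $\chi^2(\mu_t\|\pi_0(\cdot\mid S_t))$ is valid. A constant bound exists, for instance, if the action density of $\pi_0$ is bounded away from zero and that of $\mu_t$ is bounded above. With constant $\chi_t$ and $b_t=1/((t+2)\log^2(t+2))$, the conditional Borel–Cantelli lemma shows that the learner takes at least order $\sqrt T/\log T$ of the first $T$ actions.

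To state the converse, we represent a general *policy* $\pi$ by Borel rules
$$A_t\sim\pi_t(\cdot\mid m_t,S_t),\qquad m_{t+1}=\Phi_t(m_t,S_t,A_t).$$
The memory $m_t$ lies in a standard Borel space and $m_0$ is fixed. The memory may be the whole past. The rules may depend on $\pi_0$, $\mathbb G$ and $r$, but not on $p$.

We say that $\pi$ has *countable memory* if the memory space is countable. Every time-varying Markov policy is of this kind. So is every randomized agent that reads rounded states and chooses from countably many actions. For such an agent, let $m_t$ list the past readings and actions, and let $\pi_t$ be the conditional law of the next action.

Define
$$h_t:=H^2\big(\pi_t(\cdot\mid m_t,S_t),\,\pi_0(\cdot\mid S_t)\big).$$

**Theorem 2.** *Run any policy $\pi$ from a state $s_0$ in an MDP with a density, where (2) need not hold. Let*
$$\theta:=\mathbb P\Big[\sum_t h_t=\infty\ \text{ and the goal is not reached}\Big].$$
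*For every $\theta'<\theta$ there is an MDP with the same state space, action space and goal in which:*

1. *from every state, $\pi_0$ almost surely enters $\mathbb G$ and eventually stays there;*
2. *from $s_0$, the policy $\pi$ fails to reach the goal with probability at least $\theta'$.*

*If $\pi$ has countable memory, this MDP can be chosen to have a density.*

**Corollary 1.** *Fix $\pi_0$ and $\mathbb G$. For a policy $\pi$ with countable memory, the following are equivalent, with MDPs ranging over those that have a density.*

- *(a) In every MDP and for every $\eta<1$, if $\pi_0$ has the $\eta$-improbable goal reaching property, then so does $\pi$.*
- *(b) In every MDP satisfying (2), $\pi$ reaches the goal almost surely from every state.*
- *(c) In every MDP and from every state, almost surely under $\pi$, the goal is reached or $\sum_t h_t<\infty$.*

**Remark 3.** Statement (a) is the conclusion of the original theorem, posed for a general policy. Statement (c) makes no assumption on the success of the baseline. It only restricts how far $\pi$ deviates along unsuccessful trajectories.

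**Remark 4.** The order of growth in Remark 2 is nearly optimal. Total variation satisfies $\mathrm{TV}^2\le2H^2$. Hence (c) and the Cauchy–Schwarz inequality give $\sum_{t<T}\mathrm{TV}(\pi_t,\pi_0)=o(\sqrt T)$ on almost every unsuccessful trajectory.

## 4 Exact schedules for three classes of environments

We return to the original algorithm and replace $\lambda^t$ by an arbitrary sequence $\rho_t\in[0,1]$. Call this schedule *admissible* for a class of problems satisfying (2) if the goal is reached almost surely for every problem in the class, every nominal agent and every initial state.

A problem is *Gaussian* if $p(\cdot\mid s,a)=\mathcal N(f(s,a),\Sigma(s))$, where $f$ and $\Sigma$ are Borel, each $\Sigma(s)$ is positive definite, and
$$\Gamma:=\sup_{s,a,a'}\big\|\Sigma(s)^{-1/2}\big(f(s,a)-f(s,a')\big)\big\|_2<\infty.$$
The baseline may be deterministic and discontinuous.

**Theorem 3.** *A schedule is admissible*

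1. *for all problems with a density if and only if $\sum_t\rho_t<\infty$;*
2. *for all Gaussian problems if and only if $\sum_t\rho_t^2<\infty$.*

*If the respective series diverges, the failure probability can be arbitrarily close to one.*

With bounded noise or no noise, the second bound in (3) may be useless. The geometry of the goal then determines an exact condition for each individual system. Consider
$$S_{t+1}=f(S_t,A_t,W_t),$$
where $f$ is continuous and the $W_t$ are independent, identically distributed vectors with compact support $\mathbb W\ni0$. Let $\pi_0:\mathbb S\to\mathbb A$ be continuous, with $f(0,\pi_0(0),0)=0$.

Write $F^t(s,w)$ for the state after $t$ baseline steps from $s$ with noise $w\in\mathbb W^t$. Assume that the baseline forgets its initial state:
$$\forall R>0\qquad\lim_{t\to\infty}\ \sup_{\|s\|\le R,\ w\in\mathbb W^t}\|F^t(s,w)-F^t(0,w)\|=0.\tag{5}$$
Without noise, this is global asymptotic stability.

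Consider all finite paths that start at the origin, have noise values in $\mathbb W$ and end outside $\mathbb G$. The *escape number* $k$ is the least number of steps with $a_t\ne\pi_0(s_t)$ on such a path.

**Theorem 4.** *Assume (5) and $1\le k<\infty$. Let $K$ be a bounded Borel set containing a neighborhood of $\mathbb G$. Run the original algorithm with relaxation probability $\rho_t$ in $K$ and $\lambda^t$ outside $K$, from any initial state.*

1. *If $\sum_t\rho_t^k<\infty$, then $\lim_t d_{\mathbb G}(S_t)=0$ almost surely for every nominal agent.*
2. *If $(\rho_t)$ is nonincreasing and $\sum_t\rho_t^k=\infty$, then $\limsup_t d_{\mathbb G}(S_t)>0$ almost surely for some nominal agent.*

**Example 1.** The omnibot of Osinenko et al. (2024), sampled at 100 Hz, is given by
$$S_{t+1}=S_t+0.01A_t,\qquad\mathbb A=[-10,10]^2,\qquad\mathbb G=[-0.5,0.5]^2.$$
Let $\pi_0(s)$ be $-s$ clipped to $\mathbb A$. A baseline step does not increase $\|s\|_\infty$. Any other step increases it by at most $0.1$, and six consecutive maximal steps from the origin leave $\mathbb G$. Thus $k=6$.

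The schedule $\rho_t=(t+1)^{-\alpha}$ therefore guarantees convergence exactly when $\alpha>1/6$. For $1/6<\alpha<1$, the learner takes asymptotically $T^{1-\alpha}/(1-\alpha)$ of the first $T$ actions.

### 4.1 Limitations

Like the original theorem, these results are asymptotic and give no reaching times. The baseline must be stationary, so any controller memory has to be included in the state. The kernels built in the converse proofs are measurable but need not be continuous.

If $\pi_0$ is deterministic and nothing is known about the environment, condition (c) permits only finitely many deviations on an unsuccessful trajectory. Corollary 1 shows that this restriction is unavoidable for policies with countable memory. No simulation experiments were performed.

## 5 Conclusion

An agent inherits goal reaching, with probability one, whenever its squared Hellinger distances to the baseline are summable on unsuccessful trajectories. For agents with countable memory this condition is also necessary. A sufficiently randomized baseline, Gaussian noise, or an escape number above one each allows the learner to keep acting forever.

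# Technical appendix

## A Formal analysis of the approach

### A.1 Recalls and definitions

The divergences $H^2$ and $\chi^2$ are jointly convex. Neither increases when the same kernel is applied to both arguments (data processing).

The first bound in (3) holds because the mixture dominates $(1-P)\alpha$, so that $H^2\le1-\sqrt{1-P}\le P$. The second follows from $H^2(\alpha,\alpha')=\frac12\int(\sqrt{\mathrm d\alpha}-\sqrt{\mathrm d\alpha'})^2$ and $|\sqrt x-1|\le|x-1|$.

Radon–Nikodym derivatives of kernels are taken jointly measurable, which is possible on standard Borel spaces. We use four standard martingale facts (see Williams, 1991).

- **(M1)** If $E\in\sigma(\bigcup_t\mathcal F_t)$, then $\mathbb P[E\mid\mathcal F_t]\to\mathbf 1_E$ almost surely.
- **(M2)** A martingale with square-integrable increments converges almost surely on the event that their conditional variances have a finite sum.
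- **(M3)** An adapted nonnegative series converges almost surely on the event that the series of its one-step conditional means converges.
- **(M4)** A nonnegative supermartingale started at $x$ ever reaches $[c,\infty)$ with probability at most $x/c$.

### A.2 Proof of main theorem

**Step 1: the baseline succeeds almost surely.** Let $E$ be the set of state sequences that reach the goal. Membership in $E$ is unchanged by deleting finitely many initial terms. By the Markov property and (2),
$$\mathbb P^0_s[E\mid S_0,\dots,S_t]=\mathbb P^0_{S_t}[E]\ge1-\eta>0.$$
By (M1), $\mathbf 1_E>0$ almost surely. Thus $\mathbb P^0_s[E]=1$ for every $s$.

**Step 2: a likelihood product stays positive.** Let $\ell_t$ be the density, with respect to $Q_t$, of the absolutely continuous part of $p_0(\cdot\mid S_t)$. Put $L_t:=\ell_t(S_{t+1})$ and $\bar h_t:=H^2(Q_t,p_0(\cdot\mid S_t))$. For nonnegative $\varphi$, possibly depending on $\mathcal F_t$-measurable parameters,
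$$\mathbb E[L_t\varphi(S_{t+1})\mid\mathcal F_t]\le\int\varphi(s')\,p_0(\mathrm ds'\mid S_t).\tag{6}$$
Also $\mathbb E[\sqrt{L_t}\mid\mathcal F_t]=1-\bar h_t$. Hence $X_t:=\sqrt{L_t}-1$ satisfies
$$\mathbb E[X_t\mid\mathcal F_t]=-\bar h_t,\qquad\mathbb E[X_t^2\mid\mathcal F_t]\le2\bar h_t.$$

On $\{\sum\bar h_t<\infty\}$, facts (M2) and (M3) show that $\sum(X_t+\bar h_t)$ and $\sum X_t^2$ converge almost surely. Then $\sum X_t$ converges, and $|X_t|\le1/2$ from some time $T$ on. Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, the series $\sum_{t\ge T}\log(1+X_t)$ converges.

For each deterministic $T$, define
$$Z_T:=\inf_{n\ge T}\prod_{t=T}^{n-1}L_t\in[0,1].$$
We have shown that, almost surely on $\{\sum\bar h_t<\infty\}$, some $Z_T$ is positive.

**Step 3: comparison with the baseline.** Fix $T$. We claim that for every Borel set $B$ of state sequences,
$$\mathbb E\big[Z_T\mathbf 1\{(S_T,S_{T+1},\dots)\in B\}\big]\le\mathbb E\big[\mathbb P^0_{S_T}[B]\big].\tag{7}$$
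If the indicator depends only on $S_T,\dots,S_n$, bound $Z_T$ by $L_T\cdots L_{n-1}$ and apply (6) for $t=n-1,\dots,T$. Such sets form an algebra, and both sides of (7) are finite measures in $B$. The monotone class theorem gives the claim.

Take $B=E^c$. By Step 1, the right side of (7) is zero. So every $Z_T$ vanishes almost surely on the event that the goal is not reached. Together with Step 2, this proves (4).

**Step 4: Algorithm 1.** Let $\mathcal F_t$ contain everything determined before $U_t$ is drawn. Then
$$Q_t=(1-P_t)\,p_0(\cdot\mid S_t)+P_t\int p(\cdot\mid S_t,a)\,\mu_t(\mathrm da).$$
By (3) and the choice of $P_t$, we have $\bar h_t\le\beta_t$. The record never exceeds zero, so $\sum\Delta_t\le|V_0^\dagger|$. Therefore
$$\sum_t\bar h_t\le\sum_t b_t+|V_0^\dagger|/\bar\nu<\infty,$$
and (4) applies. ∎

### A.3 Proof of Theorem 2 and Corollary 1

We build a test that eventually stops if the actions come from $\pi_0$, but may run forever if they come from $\pi$. The new MDP imitates the given one, stores the test in the fine position of its state, and moves to the goal when the test stops.

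Fix $\delta\in(0,1)$ with $\theta-4\delta\ge\theta'$.

**Step 1: the test.** Let $u_t$ and $v_t$ be the densities of $\pi_t(\cdot\mid m_t,S_t)$ and $\pi_0(\cdot\mid S_t)$ with respect to their sum, evaluated at $A_t$. Write $\lceil x\rceil_c$ for the least multiple of $c$ strictly greater than $x$. Set $Y_0:=\delta/2$, $D_0:=0$ and
$$Y_{t+1}:=\big\lceil Y_tv_t/u_t\big\rceil_{\delta2^{-t-2}},\qquad D_{t+1}:=\big\lceil D_t+h_t\big\rceil_{2^{-t-1}}.\tag{8}$$
Here $Y_{t+1}:=\infty$ if $u_t=0$ or $Y_t=\infty$.

Under $\pi$, the ratio $v_t/u_t$ has conditional mean at most one. Hence $Y_t+\delta2^{-t-1}$ is a nonnegative supermartingale started at $\delta$. By (M4),
$$\mathbb P[Y_t\ge1\text{ for some }t]\le\delta.\tag{9}$$

The sequence $D_t$ increases and dominates $\sum_{i<t}h_i$. So we can choose $0<n_1<n_2<\cdots$ such that, in the given MDP,
$$\mathbb P\Big[\sum_t h_t=\infty,\ D_{n_j}<j\Big]\le\delta2^{-j}.$$
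Let $g(t):=\#\{j:n_j\le t\}$, which tends to infinity.

Call $z_t:=(m_t,Y_t,D_t)$ the *label* at time $t$. It is *live* if $0<Y_t<1$ and $D_t\ge g(t)$. The next label is a Borel function of $(t,z_t,S_t,A_t)$. Let $\mathcal E$ be the set of state–action trajectories that do not reach the goal and whose labels are all live. In the given MDP,
$$\mathbb P[\mathcal E]\ge\theta-2\delta.$$

Now start from any live label $(m,y,x)$ at time $t$. Update it by the same rules, but draw the actions from $\pi_0$. The states may evolve in any nonanticipating way. The conditional mean of $\sqrt{u_i/v_i}$ is then $1-h_i\le e^{-h_i}$, so
$$M_n:=\prod_{i=t}^{n-1}e^{h_i}\sqrt{u_i/v_i}$$
is a nonnegative supermartingale started at $1$.

If the label at time $n$ is live, then (8) gives
$$y\prod_{i=t}^{n-1}\frac{v_i}{u_i}<1,\qquad\sum_{i=t}^{n-1}h_i\ge g(n)-x-1.$$
In that case $M_n\ge\sqrt y\,e^{g(n)-x-1}$. Markov's inequality yields
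$$\mathbb P[\text{the label at time }n\text{ is live}]\le y^{-1/2}e^{x+1-g(n)}\longrightarrow0.\tag{10}$$

**Step 2: smoothing the transitions.** For $t\ge1$, partition $\mathbb R^d$ into the cubes $\varepsilon_t(j+[0,1)^d)$, $j\in\mathbb Z^d$. Let $\bar p_t(\cdot\mid s,a)$ give each cube the same mass as $p(\cdot\mid s,a)$, spread uniformly over the cube.

Dyadic averages of an integrable function converge to it in $L^1$. By dominated convergence, we can choose $\varepsilon_t\le1$ so that, under $\pi$ in the given MDP,
$$\mathbb E\Big[\mathrm{TV}\big(p(\cdot\mid S_{t-1},A_{t-1}),\,\bar p_t(\cdot\mid S_{t-1},A_{t-1})\big)\Big]\le\delta2^{-t}.$$
Couple this process with the *smoothed process*, which uses $\pi$ and the kernels $\bar p_t$. While the two agree, use the same actions and maximal couplings of the transitions. The first disagreement occurs at time $t$ with probability at most $\delta2^{-t}$. Thus the smoothed process belongs to $\mathcal E$ with probability at least $\theta-3\delta$.

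**Step 3: storing labels in states.** Let $\mathbb T:=\mathbb R^d/\mathbb Z^d$, identified with $[0,1)^d$. Choose $c_t>0$ so small that
$$\sum_{t\ge1}t\,c_t\le\delta,\qquad \operatorname{vol}(\mathbb G+[-1,1]^d)\sum_{t\ge1}c_t<\operatorname{vol}(\mathbb G).\tag{11}$$
For each $t\ge1$, assign pairwise disjoint sets $N_{t,z}\subset\mathbb T$ to the possible labels $z$ at time $t$, so that their union $N_t$ has volume at most $c_t$. We do this in one of two ways.

- If the memory is countable, the rounding in (8) makes the set of labels countable. Take the $N_{t,z}$ to be small cubes.
- Otherwise take them to be singletons, using a Borel injection of the label space into an uncountable compact null set. By the Lusin–Souslin theorem, a Borel injection between standard Borel spaces has a Borel image and a Borel inverse.

Fix a *key* $\kappa=(\kappa_t)_{t\ge1}$ with $\kappa_t\in\mathbb T$. Put $B_0:=\{s_0\}$ and
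$$B_t:=\{s:\ s/\varepsilon_t-\kappa_t\in N_t\ \ (\mathrm{mod}\ \mathbb Z^d)\},\qquad t\ge1.$$
A state has *date* $t$ if it lies in $B_t$ and in no $B_n$ with $n>t$. Its label is $z_0$ if $t=0$. Otherwise its label is the unique $z$ with $s/\varepsilon_t-\kappa_t\in N_{t,z}$ modulo $\mathbb Z^d$.

For $t\ge1$, the set $B_t$ fills at most a fraction $c_t$ of each cube of the $t$-th partition. By (11), the set $\mathbb G':=\mathbb G\setminus\bigcup_tB_t$ has positive volume.

Define a stationary kernel $p^\kappa(\cdot\mid s,a)$ as follows. Suppose that $s$ has a date $t$ and a live label $z$. Compute the next label $z'$ from $(t,z,s,a)$. Draw a point from $p(\cdot\mid s,a)$, and let $J$ be the index of its cube in the $(t+1)$-st partition. Draw $\xi$ uniformly from $N_{t+1,z'}$, and form
$$s':=\varepsilon_{t+1}\big(J+((\kappa_{t+1}+\xi)\bmod\mathbb Z^d)\big).\tag{12}$$
If $s'$ has date $t+1$, move to $s'$, whose label is then $z'$. In every other case, including when $s$ has no date or its label is not live, move to a uniform point of $\mathbb G'$.

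This kernel is jointly Borel in $(\kappa,s,a)$. It has a density when the $N_{t,z}$ are cubes.

**Step 4: the baseline succeeds for every key.** States in $\mathbb G'$ have no date, so $\mathbb G'$ is absorbing. Until absorption, the date increases by one at each step and the label follows the rules of Step 1. By (10), the baseline is absorbed in $\mathbb G'\subset\mathbb G$ almost surely, from every state. This proves claim 1.

**Step 5: the policy fails for some key.** Let the $\kappa_t$ be independent and uniform. Consider the auxiliary process that starts at $s_0$, follows $\pi$, updates its label as in Step 1, and always moves to the point (12).

The variable $\kappa_{t+1}$ is independent of the past, of $J$ and of $\xi$. Conditionally on these, (12) is uniform in its cube. Averaged over the key, the auxiliary process therefore has the law of the smoothed process.

For $t<n$, the state $S_t$ of the auxiliary process is independent of $\kappa_n$. Hence $\mathbb P[S_t\in B_n]\le c_n$. By (11), with probability at least $1-\delta$, each $S_t$ has date $t$.

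When this event and $\mathcal E$ both occur, the auxiliary process coincides with the process driven by $\pi$ and $p^\kappa$ using the same random draws. The failure probability under $p^\kappa$, averaged over $\kappa$, is thus at least $\theta-4\delta$. Some fixed key achieves this bound, which proves claim 2. ∎

**Proof of Corollary 1.** Apply Theorem 1 with $\mathcal F_t=\sigma(S_0,A_0,\dots,S_t)$. Data processing gives $H^2(Q_t,p_0(\cdot\mid S_t))\le h_t$, so (c) implies (b). Clearly (b) implies (a). If (c) fails, then $\theta>0$ for some MDP and initial state. Theorem 2 then gives an MDP with a density that violates (a) for $\eta=0$. ∎

### A.4 Proof of Theorem 3

**Sufficiency.** In part 1, apply Theorem 1 to Algorithm 1 with $b_t=\rho_t$ and $\chi_t=\infty$.

In part 2, the Gaussian formula gives $\chi^2(p(\cdot\mid s,a)\|p(\cdot\mid s,a'))\le e^{\Gamma^2}-1$. By joint convexity, the same bound holds for mixtures over $a$ and $a'$. Take $\chi_t=e^{\Gamma^2}$ and $b_t=e^{\Gamma^2}\rho_t^2$. Algorithm 1 then permits $P_t=1$ when the critic passes the margin test, and $P_t=\rho_t$ otherwise.

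**Necessity.** Let $\mathbb S=\mathbb R$, $\mathbb G=[-1,1]$ and $\mathbb A=\{0,1\}$. The baseline plays $0$. The learner plays $1$, and its critic never improves the record. The resulting policy plays $1$ with probability $\rho_t$, independently over time.

For part 1, we have $h_t=1-\sqrt{1-\rho_t}\ge\rho_t/2$. Apply Theorem 2 to the MDP whose next state is always uniform on $[2,3]$. If $\sum\rho_t=\infty$, then $\theta=1$.

For part 2, suppose $\sum\rho_t^2=\infty$, and let $W_t$ be independent standard normal variables. The variable $A_t+W_t$ has law $q:=\mathcal N(0,1)$ under the baseline. Under the algorithm it has law $q_t:=(1-\rho_t)q+\rho_t\mathcal N(1,1)$. Since
$$H^2(q_t,q)\ge\tfrac12\rho_t^2\,\mathrm{TV}(\mathcal N(1,1),q)^2,$$
these squared distances have an infinite sum.

Fix $\delta\in(0,1)$. Run the recursion for $Y_t$ in (8), with $v_t/u_t$ replaced by $(\mathrm dq/\mathrm dq_t)(A_t+W_t)$. Under the algorithm, (9) still holds. Under the baseline, starting from $Y_t=y>0$, the argument for (10) gives
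$$\mathbb P[Y_n<1]\le y^{-1/2}\exp\Big(-\sum_{i=t}^{n-1}H^2(q_i,q)\Big)\longrightarrow0.\tag{13}$$

Choose $R>1$ with $\sum_{t\ge0}\mathbb P[|W_t|>R+t-1]\le\delta$. For each $t\ge0$ and each possible value $y<1$ of $Y_t$, choose a closed interval $I_{t,y}\subset[2,\infty)$ with center $x_{t,y}$ and half-width $R+t$. Make these countably many intervals disjoint.

Define $f$ as follows. For $s\in I_{t,y}$, compute the next value $y'$ of the recursion from the observation $s-x_{t,y}$. Put $f(s):=x_{t+1,y'}$ if $y'<1$. Put $f(-2):=x_{0,Y_0}$, and put $f(s):=0$ in all remaining cases. The system
$$S_{t+1}=\begin{cases}|S_t|\,W_t/2,&S_t\in\mathbb G\setminus\{0\},\\ f(S_t)+A_t+W_t,&\text{otherwise}\end{cases}$$
is Gaussian with $\Gamma=1$.

Start the algorithm at $-2$. With probability at least $1-2\delta$, we have $Y_t<1$ and $|W_t|\le R+t-1$ for all $t$. On this event, induction gives $S_{t+1}\in I_{t,Y_t}$ for all $t$, so the goal is not reached.

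It remains to check (2). From $\mathbb G\setminus\{0\}$, the process $(|S_t|)_{t\ge1}$, stopped on leaving $\mathbb G$, is a nonnegative supermartingale with initial mean at most $1/2$. So the state stays in $\mathbb G$ forever with probability at least $1/2$.

From any other state, (13) and the choice of $R$ show that, with probability at least $1-\delta$, the baseline visits a state outside $\mathbb G\setminus\{0\}$ where $f=0$. The next state is then standard normal, and lies in $\mathbb G\setminus\{0\}$ with probability above $1/2$. Hence (2) holds in both senses, with $1-\eta=(1-\delta)/4$. ∎

### A.5 Proof of Theorem 4

Since $k\ge1$, we have $F^t(0,w)\in\mathbb G$ for all $t$ and $w$. By (5) and continuity, baseline trajectories from any bounded set are uniformly bounded. Let $K'$ be a bounded set containing all baseline trajectories that start in $f(\overline K\times\mathbb A\times\mathbb W)$.

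**Step 1: equicontinuity.** Let $\mathcal H$ consist of all maps $F^t(\cdot,w)$ with $t\ge0$, and all maps $f(\cdot,a,w)$. For every $\varepsilon\in(0,1]$ there is $\delta\in(0,\varepsilon]$ such that
$$\varphi\in\mathcal H,\quad s\in\mathbb G,\quad\|s-s'\|\le\delta\quad\Longrightarrow\quad\|\varphi(s)-\varphi(s')\|\le\varepsilon.\tag{14}$$
Indeed, for all large $t$, (5) places both $F^t(s,w)$ and $F^t(s',w)$ within $\varepsilon/2$ of $F^t(0,w)$. Uniform continuity on compact sets handles $f$ and the finitely many remaining values of $t$.

**Step 2: sufficiency.** Almost surely, there are finitely many critic successes and finitely many relaxations outside $K$. If the learner acts finitely often, (5) gives convergence directly. Otherwise, from some time on, the state lies in $K'$ and the learner acts only when $U_t<\rho_t$.

Fix $\varepsilon\in(0,1]$. Let $\delta$ be the result of applying (14) successively $2k-1$ times, starting from $\varepsilon$. By (5), choose $m\ge1$ such that
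$$\|F^m(s,w)-F^m(0,w)\|\le\delta\qquad\text{for all }s\in K',\ w\in\mathbb W^m.$$
Put $n:=km$. The probability that $U_i<\rho_i$ for at least $k$ indices in $[t,t+n)$ is at most
$$\Big(\sum_{i=t}^{t+n-1}\rho_i\Big)^k\le n^{k-1}\sum_{i=t}^{t+n-1}\rho_i^k.$$
This is summable in $t$. By the Borel–Cantelli lemma, every sufficiently late window of length $n$ contains at most $k-1$ learned actions.

Split such a window into $k$ blocks of length $m$. One block contains only baseline steps. At its end, the state is within $\delta$ of $F^m(0,w)$, where $w$ is the noise in that block.

Continue a comparison path from $F^m(0,w)$ to the end of the window. Use the actual noise, copy the learned actions when they occur, and apply $\pi_0$ at the other steps. This path extends a baseline path from the origin and has at most $k-1$ deviations, so it stays in $\mathbb G$.

After the block, the actual path and the comparison path undergo the same composition of at most $2k-1$ maps from $\mathcal H$. By the choice of $\delta$, they end within $\varepsilon$ of each other. Thus $d_{\mathbb G}(S_t)\le\varepsilon$ for all large $t$, almost surely. Taking $\varepsilon=1,1/2,1/3,\dots$ proves part 1.

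**Step 3: necessity.** Take a path from the origin that leaves $\mathbb G$ with $k$ deviations, and stop it at its first exit. By minimality it still has $k$ deviations. Let $n$ be its length.

By continuity, there are $\delta,\varepsilon>0$ with the following property. Start within $\delta$ of the origin, keep the noise within $\delta$ of the noise on this path, use the same $k$ deviating actions, and apply $\pi_0$ at the other steps. Then the states before time $n$ lie in $K$, and the state at time $n$ is at distance at least $\varepsilon$ from $\mathbb G$.

By (5), $F^t(0,0)=0$ and continuity, there is also an $m$ such that $m$ baseline steps with sufficiently small noise bring every state of $K$ within $\delta$ of the origin.

Divide time into blocks of length $m+n$. Consider an agent whose critic never succeeds. In the last $n$ steps of each block, it offers the $k$ deviating actions at their prescribed positions. At all other times it offers $\pi_0(S_t)$.

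Call block $j\ge0$ *bad* if the noise lies in the neighborhoods just described and $U_t<\rho_t$ at all $k$ prescribed positions. These events are independent. The neighborhoods are centered at points of $\mathbb W$, so they have positive probability. By monotonicity, block $j$ is bad with probability at least
$$c\,\rho_{(j+1)(m+n)}^k$$
for a constant $c>0$, and these bounds have an infinite sum. Almost surely, infinitely many blocks are bad.

A bad block either starts outside $K$ or ends at distance at least $\varepsilon$ from $\mathbb G$. Since $\inf_{s\notin K}d_{\mathbb G}(s)>0$, part 2 follows. ∎
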